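# A Direct Proof of Coherence-Based Uniqueness for Block Sparse Representations

Claude

*Autonomous unpublished manuscript*

Abstract—**Afdideh, Phlypo and Jutten state that a representation with $s$ active blocks of length $d$ is the unique sparsest one when $s<(1+(dM_{p,p})^{-1})/2$, where $M_{p,p}$ is the block mutual incoherence constant and $p\ge1$. We give a proof consisting of one inequality for one block, with no block spark, uncertainty principle or Gram matrix. The printed statement needs a correction, and the proof supplies the exact one: under this bound, uniqueness holds if and only if each active block of the dictionary has linearly independent columns. The inactive blocks may have dependent columns. With the same bound and the same independence, we also obtain uniqueness for $\ell_{p,q}$ minimization, for all $0\le q\le1$ at once. Finally, for the sparsest representation, no value of $p$ gives a better threshold than the mutual subspace coherence does.**

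Keywords. Block-sparsity, Exact recovery, Block mutual incoherence, Mixed norms, Redundant blocks.

## I. Introduction

In EEG/MEG source reconstruction, multi-band sampling and face recognition, the unknown coefficients come in groups, and only a few groups contribute to a given measurement [1], [2], [3]. These problems share the linear model

$$y=\Phi\beta, \tag{1}$$

where the dictionary $\Phi\in\mathbb R^{m\times n}$ has more columns than rows. Since (1) cannot determine $\beta$, one asks how few active groups suffice to single out a representation.

For groups of size one, the classical answer is a threshold in terms of the mutual coherence [4], [5]. Its standard proof has two stages. The spark is first bounded from below, by applying Gershgorin's theorem to a Gram matrix, and an uncertainty principle then turns this bound into uniqueness. Block thresholds were obtained by Eldar, Kuppinger and Bölcskei [2], by Pope and Bölcskei [6] for injective blocks in Hilbert spaces, and by Juditsky et al. [7] for general block norms. Elhamifar and Vidal [3] treated blocks with dependent columns.

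Afdideh, Phlypo and Jutten [1] introduced a coherence built from pseudo-inverses and $\ell_p$ operator norms. Their main result, [1, Theorem 3], is the corresponding uniqueness threshold. It is also proved in two stages, through a block spark and three lemmas.

In this paper, we prove that result in one step. It is stated in [1] for every dictionary, and in that generality it is false (Example 1). Theorem 1 proves it in every case where it is true, and identifies those cases. They include dictionaries of block spark one, for which the two-stage route gives nothing. Theorem 2 extends the guarantee to the mixed norm problem, when the active blocks have independent columns.

The basic device, looking at the largest component of a kernel vector, is not new. It underlies Gershgorin's theorem and its block form, due to Feingold and Varga [8]. The simplification lies in applying it directly to a projected difference of two representations, which removes the intermediate results together with the rank hypothesis they need. No proof below relies on a lemma of [1] or on any other recovery theorem.

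## II. Block Sparsity

Let $n=Kd$ with $K\ge2$. We split a vector $\beta\in\mathbb R^n$ into blocks $\beta[1],\dots,\beta[K]\in\mathbb R^d$, and the dictionary into matching blocks $\Phi[1],\dots,\Phi[K]\in\mathbb R^{m\times d}$. As in [1], the columns of $\Phi$ have unit Euclidean norm.

Block $k$ is *active* in $\beta$ if $\beta[k]\ne0$. Following [3], $\Phi[k]$ is *non-redundant* if its columns are linearly independent, and *redundant* otherwise.

**Definition 1.** *For $1\le p\le\infty$ and $0\le q\le1$, the **Mixed Norm Cost** is*

$$F_{p,q}(\beta)=\sum_{k=1}^K\|\beta[k]\|_p^{\,q},\qquad\text{with }0^0=0 .$$

Thus $F_{p,0}(\beta)=\|\beta\|_{p,0}$ counts the active blocks, and $F_{p,q}(\beta)=\|\beta\|_{p,q}^q$ for $q>0$. Our $p,q$ are the $p_1,p_2$ of [1]. The two recovery problems are

$$\min_\beta\ \|\beta\|_{p,0}\quad\text{s.t.}\quad y=\Phi\beta, \tag{2}$$

$$\min_\beta\ F_{p,q}(\beta)\quad\text{s.t.}\quad y=\Phi\beta. \tag{3}$$

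**Definition 2** ([1])**.** *For $1\le p\le\infty$, the **Block Mutual Incoherence Constant** $M_{p,p}(\Phi)$ is given by*

$$\mu_p:=d\,M_{p,p}(\Phi)=\max_{k\ne k'}\big\|\Phi^\dagger[k]\Phi[k']\big\|_{p\to p},$$

*where $\Phi^\dagger[k]$ denotes the Moore–Penrose pseudo-inverse of $\Phi[k]$.*

Throughout, $y=\Phi\beta_0$, the set of active blocks of $\beta_0$ is $S$, and $s=|S|$. With $1/0=\infty$, the hypothesis of [1, Theorem 3] is

$$s<\frac{1+\mu_p^{-1}}2,\qquad\text{equivalently}\qquad(2s-1)\mu_p<1. \tag{4}$$

### A. Exact Block-Sparse Recovery Condition using the Largest Block

**Theorem 1.** *Let $\Phi$ be any dictionary, let $1\le p\le\infty$, and assume (4). Then $\beta_0$ is the unique solution of (2) if and only if $\Phi[k]$ is non-redundant for every $k\in S$.*

*Proof.* Let $\beta$ satisfy $\Phi\beta=y$ and have at most $s$ active blocks. Put

$$z[k]=\Phi^\dagger[k]\Phi[k]\big(\beta[k]-\beta_0[k]\big),\qquad 1\le k\le K.$$

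Then $z$ has at most $2s$ active blocks. The identity $AA^\dagger A=A$ gives $\Phi z=0$ and $z[k]=\Phi^\dagger[k]\Phi[k]z[k]$. If $z\neq0$, a block $z[k]$ of largest norm satisfies

$$\|z[k]\|_p=\Big\|\sum_{k'\ne k}\Phi^\dagger[k]\Phi[k']z[k']\Big\|_p\le(2s-1)\mu_p\|z[k]\|_p<\|z[k]\|_p, \tag{5}$$

which is absurd. Hence $z=0$. If the blocks indexed by $S$ are non-redundant, then $\Phi^\dagger[k]\Phi[k]=I_d$ for $k\in S$, so $\beta$ agrees with $\beta_0$ on $S$. This accounts for all its active blocks, so $\beta=\beta_0$.

Conversely, suppose $\Phi[k]w=0$ with $k\in S$ and $w\ne0$. Adding $w$ to $\beta_0[k]$ gives another representation of $y$ with at most $s$ active blocks. ∎

Without any rank assumption, the conclusion $z=0$ says that $\Phi[k]\beta[k]=\Phi[k]\beta_0[k]$ for all $k$. So (4) always determines the contribution of each block to $y$, which is the notion of uniqueness studied in [3, Sec. III].

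The next example shows that the rank condition cannot be dropped, and that the block spark cannot yield Theorem 1. Recall that the block spark is the least number of active blocks of a nonzero vector in $\ker\Phi$.

**Example 1.** In $\mathbb R^3$, let $b=(1,\sqrt{15},0)^T/4$, $\Phi[1]=[e_1,e_1]$ and $\Phi[2]=[b,e_3]$. Then

$$\Phi^\dagger[1]\Phi[2]=\frac18\begin{pmatrix}1&0\\1&0\end{pmatrix},\qquad\Phi^\dagger[2]\Phi[1]=\frac14\begin{pmatrix}1&1\\0&0\end{pmatrix}.$$

Hence $\mu_p\le1/2$ for every $p$, and (4) holds for $s=1$. Yet $(1,0,0,0)^T$ and $(0,1,0,0)^T$ both represent $e_1$ with one active block, contradicting [1, Theorem 3] as printed. The faulty step is in [1, Lemma 2], whose proof uses $\Phi^\dagger[k]\Phi[k]=I_d$.

On the other hand, Theorem 1 gives uniqueness for every $\beta_0$ whose only active block is the second. The block spark of this dictionary is $1$, so the condition $s<\text{block-spark}(\Phi)/2$ certifies no nonzero representation.

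The proof in [1] bounds every block of a kernel vector, adds a diagonal term, sums over the support to bound the block spark, and passes through two uncertainty principles. All of this is replaced by (5). When every block is non-redundant, $z$ is just $\beta-\beta_0$, and (5) is the argument of [8] with the surrounding apparatus removed. In that case the gain is economy rather than a new idea. In general, the projection defining $z$ lets the same line cover the dictionaries that the spark misses.

### B. Exact Block-Sparse Recovery Condition for the Mixed Norm Problem

For $q>0$ we need the standard comparison of costs, used for example in [5] and [1].

**Lemma 1.** *Let $1\le p\le\infty$, $0\le q\le1$ and $S\subseteq T\subseteq\{1,\dots,K\}$. For any $\beta$, with $x=\beta-\beta_0$,*

$$F_{p,q}(\beta)-F_{p,q}(\beta_0)\ \ge\ \sum_{k\notin T}\|x[k]\|_p^q-\sum_{k\in T}\|x[k]\|_p^q. \tag{6}$$

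*Proof.* For $k\notin T$, we have $\beta_0[k]=0$ and $\beta[k]=x[k]$. For $k\in T$, we have $\|\beta_0[k]\|_p^q\le\|\beta[k]\|_p^q+\|x[k]\|_p^q$, because $t\mapsto t^q$ is nondecreasing and subadditive on $[0,\infty)$. Sum over $k$. ∎

The other two theorems of [1] can be read off from (6). The block null space condition of [1, Theorem 2] makes the right side positive for every nonzero $x\in\ker\Phi$. For $q=0$ and $T=S$, the right side is at least $\text{block-spark}(\Phi)-2s$ for such $x$, which gives [1, Theorem 1]. We claim no novelty for these two deductions.

In [1], the coherence threshold is stated only for (2). The largest block gives it for (3) as well.

**Theorem 2.** *Let $1\le p\le\infty$ and $0\le q\le1$. Assume (4), and assume that $\Phi[k]$ is non-redundant for every $k\in S$. Then $\beta_0$ is the unique solution of (3).*

*Proof.* Let $\Phi\beta=y$ and $x=\beta-\beta_0\ne0$. We show that the right side of (6), with $T=S$, is positive.

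For each $k$, let $z[k]$ be a vector of least $\ell_p$ norm such that $\Phi[k]z[k]=\Phi[k]x[k]$. Then $\Phi z=0$ and $\|z[k]\|_p\le\|x[k]\|_p$, with $z[k]=x[k]$ for $k\in S$. If $z=0$, then $x$ vanishes on $S$ but not everywhere, and we are done.

Otherwise, let $z[j]$ be a block of largest norm $a>0$, and put $t_k=\|z[k]\|_p/a\in[0,1]$. The vectors $z[j]$ and $\Phi^\dagger[j]\Phi[j]z[j]$ have the same image under $\Phi[j]$. By minimality,

$$a\le\big\|\Phi^\dagger[j]\Phi[j]z[j]\big\|_p=\Big\|\sum_{k\ne j}\Phi^\dagger[j]\Phi[k]z[k]\Big\|_p\le\mu_p\,a\sum_{k\ne j}t_k .$$

Thus $\mu_p>0$ and $\sum_kt_k\ge1+\mu_p^{-1}>2s$. Since $t_k\le t_k^q\le1$, the right side of (6) is at least

$$a^q\Big(\sum_{k}t_k^q-2\sum_{k\in S}t_k^q\Big)\ \ge\ a^q\Big(\sum_kt_k-2s\Big)>0. \qquad∎$$

For non-redundant blocks and $q=1$, results of this kind are known; see [2] and [7, Sec. 5.4]. Least-norm representatives for redundant blocks appear in [3, Theorem 1]. That uniform $\ell_1$ recovery implies $\ell_q$ recovery is due, for $d=1$, to Gribonval and Nielsen [9], and is usually proved by sorting the entries of a kernel vector. Here the inequality $t\le t^q\le1$ replaces that step.

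**Example 2.** The usual simplex construction shows that (4) must be strict in both theorems, for every $d$, $p$ and $s\ge1$. Let $g_1,\dots,g_{2s}\in\mathbb R^{2s-1}$ be unit vectors with sum zero and pairwise inner products $-1/(2s-1)$. The blocks $\Phi[k]=g_k\otimes I_d$ have orthonormal columns, and $\mu_p=1/(2s-1)$. Placing a vector $w\ne0$ in each of the first $s$ blocks, or $-w$ in each of the last $s$, gives the same signal at the same cost.

### C. Exact Block-Sparse Recovery Condition using Subspace Coherence

Problem (2) does not depend on $p$, whereas condition (4) does. It is therefore natural to ask what can be gained by varying $p$.

Let $V_k$ be the range of $\Phi[k]$. The *mutual subspace coherence* [10], [3] is

$$\mu_*=\max\big\{u^Tv:\ u\in V_k,\ v\in V_{k'},\ k\ne k',\ \|u\|_2=\|v\|_2=1\big\}.$$

**Lemma 2.** *For every dictionary and every $1\le p\le\infty$, we have $\mu_*\le\mu_p$.*

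*Proof.* Take $u\in V_k$ and $v\in V_{k'}$ attaining the maximum. Let $\Pi_k=\Phi[k]\Phi^\dagger[k]$ be the orthogonal projector onto $V_k$. Maximality gives $\|\Pi_kv\|_2=\mu_*=u^T\Pi_kv$, so $\Pi_kv=\mu_*u$. Likewise, $\Pi_{k'}u=\mu_*v$.

Put $a=\Phi^\dagger[k]u$ and $b=\Phi^\dagger[k']v$. These vectors are nonzero, since $\Phi[k]a=u$ and $\Phi[k']b=v$. Using $\Phi^\dagger[k]=\Phi^\dagger[k]\Pi_k$, and the same identity for $k'$, we obtain

$$\Phi^\dagger[k]\Phi[k']\,b=\mu_*a,\qquad\Phi^\dagger[k']\Phi[k]\,a=\mu_*b .$$

Taking norms and adding gives $\mu_*(\|a\|_p+\|b\|_p)\le\mu_p(\|a\|_p+\|b\|_p)$. ∎

**Corollary 1.** *Theorem 1 remains true when (4) is replaced by $(2s-1)\mu_*<1$. This condition is implied by (4), whatever the value of $p$.*

*Proof.* The implication follows from Lemma 2. For $\beta$ as in the proof of Theorem 1, put $v_k=\Phi[k](\beta[k]-\beta_0[k])\in V_k$. These vectors sum to zero, and at most $2s$ of them are nonzero. If a longest one, $v_k$, were nonzero, then

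$$\|v_k\|_2^2=-\sum_{k'\ne k}v_k^Tv_{k'}\le(2s-1)\mu_*\|v_k\|_2^2<\|v_k\|_2^2 .$$

So every $v_k$ vanishes, which means $z=0$. The rest of the proof is unchanged. ∎

For non-redundant blocks, the condition $(2s-1)\mu_*<1$ is due to Ganesh, Zhou and Ma [10]; see also [3, Sec. I-B]. It is the condition of [2] applied after orthonormalizing each block. Lemma 2 shows that, for problem (2), no choice of $p$ in (4) improves on it.

## III. Conclusion

The coherence threshold of [1] follows from the single inequality (5). Under that threshold, a representation is the unique sparsest one exactly when its active blocks are non-redundant. In that case it is also the unique $\ell_{p,q}$ minimizer, for the same $p$ and every $0\le q\le1$. For the sparsest representation, all the $\ell_p$ conditions imply one condition on the angles between the block subspaces. These results concern exact measurements only.
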